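\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\oR}{\overline{\mathfrak{R}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vc}{vc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{No Binary Output Code Beats $\sqrt{\log k}$:\\
Tight Margin Risk Bounds for Coded Multi-Class Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one scoring function per class, the Rademacher margin bound for $k$ classes
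carries a factor $k$. We determine how far this factor can be reduced by passing
to a binary output code. The answer is $\sqrt{\log k}$, up to an absolute
constant. The lower bound holds for every code, whatever its length and distance,
and it concerns the risk itself. For all codes of constant relative distance we
prove an upper bound with the same dependence on $k$ and no dependence on the
length. If the outputs are bounded and the margin is fixed, the Hadamard code
has a bound free of $k$, yet deleting a vanishing fraction of its classes brings
the factor $\sqrt{\log k}$ back.
\end{abstract}
\qquad\qquad {\bf Keywords:} multi-class classification, output codes, Rademacher
complexity, lower bounds

\section{Introduction}

A margin bound compares the risk of a classifier with the fraction of training
examples on which its margin is at most $\delta$. For two classes the difference
is controlled by $\fR_n(\F)/\delta$, where $\fR_n(\F)$ is the Rademacher
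complexity of the scoring functions. For $k$ classes this term is multiplied by a
factor, and the growth of that factor decides whether the bound is of any use
when the classes are numerous.

Suppose first that each class has its own scoring function. Koltchinskii \&
Panchenko \cite{KP} obtained the factor $k^2$. Kuznetsov et al.\ \cite{KMS} and
Maximov \& Reshetova \cite{MR} reduced it to $k$. The latter paper also shows
that the Rademacher complexity of the margin class can be linear in $k$, and it
names two ways around this obstacle. One is to change the model, in particular to
error-correcting output codes \cite{DB,ASS}. The other is to bound the risk by a
different technique.

We determine how much can be gained by taking both ways at once. An output code
assigns a binary word of length $\ell$ to each class and learns one real function
per letter. Short codes do help: Maurer's contraction inequality \cite{Maurer}
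gives the factor $\sqrt{\ell}$ when the relative distance is constant, and $\ell$
can be of order $\log k$. This leaves open whether some other code or proof does
better, and whether long codes must do worse.

\paragraph{Contribution.} We prove the following.
\begin{itemize}
\item[$a)$] Our main result is that \emph{every} binary code requires a factor of
order at least $\sqrt{\log k}$ (theorem \ref{thm:lower}). A classifier can have
margin above $1$ on all training examples and risk at least $1/4$, while the
classes of its $\ell$ functions have average Rademacher complexity
$O(1/\sqrt{\log k})$. Hence the best factor over all codes is
$\Theta(\sqrt{\log k})$ (corollary \ref{cor}).
\item[$b)$] For every code of constant relative distance the generalization gap
is $O(\eta\log(e/\eta))$ whenever $\eta=\sqrt{\log k}\,\fR_n(\F)/\delta$ is at
most $1$ (theorem \ref{thm:upper}). For codes of length about $k$ this replaces
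$\sqrt k$ by $\sqrt{\log k}$.
\item[$c)$] For outputs in $[-1,1]$ and a fixed margin, the Hadamard code has a
bound independent of $k$ (theorem \ref{thm:hadamard}). This property is lost
after deleting $O(\sqrt k\log k)$ of the $k$ classes (theorem \ref{thm:deleted}).
\end{itemize}

\paragraph{Paper structure.} Section 2 contains the upper bounds, followed by the
lower bounds. Section 3 compares them with earlier results and credits the ideas
that we borrow. Section 4 lists what remains open.

\section{Learning guarantees for output codes}

Let $P$ be a distribution on $\X\times\Y$ with $|\Y|=k\ge3$, and let $P_n$ be the
empirical measure of an i.i.d.\ sample $\{(x_i,y_i)\}_{i=1}^n$. For a class $\F$
of real functions put
\[
\widehat\fR_n(\F)=\bE_\e\sup_{f\in\F}\frac1n\sum_{i=1}^n\e_if(x_i),
\qquad \fR_n(\F)=\bE\,\widehat\fR_n(\F),
\]
where the $\e_i$ are independent uniform signs. To avoid measurability questions
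we take all classes countable. The letters $c,C$ denote positive absolute
constants, which may change from line to line.

A \emph{code} is a matrix $M\in\{\pm1\}^{\Y\times\ell}$ with distinct rows. Write
\[
D(a,b)=\{j: M_{aj}\ne M_{bj}\},\quad d(a,b)=\frac{|D(a,b)|}{\ell},\quad
\Delta=\min_{a\ne b}|D(a,b)|,\quad \rho=\frac\Delta\ell .
\]
An output vector $z\in\bR^\ell$ gives the label $y$ the score $(Mz)_y/\Delta$.
Its margin is therefore
\begin{equation}\label{eq:margin}
m(z,y)=\frac{(Mz)_y-\max_{a\ne y}(Mz)_a}{\Delta}
=\frac2\Delta\min_{a\ne y}\sum_{j\in D(y,a)}M_{yj}z_j .
\end{equation}
Division by $\Delta$ puts all codes on one scale: the least margin of an exact
codeword is $2$. For the one-vs-all code, which has $+1$ on the diagonal and $-1$
elsewhere, $\rho=2/k$ and $m(z,y)=z_y-\max_{a\ne y}z_a$. This is the margin used
in \cite{KP,MR}.

A classifier is a tuple $f=(f_1,\dots,f_\ell)\in\F_1\times\dots\times\F_\ell$,
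and $m_f(x,y)=m(f(x),y)$. We compare the two quantities
\[
G_n(\delta)=\sup_f\bigl[P\{m_f\le0\}-P_n\{m_f\le\delta\}\bigr]
\qquad\text{and}\qquad
\oR_n=\frac1\ell\sum_{j=1}^\ell\fR_n(\F_j).
\]
If all the $\F_j$ equal $\F$, then $\oR_n=\fR_n(\F)$.

Two known facts are used repeatedly. First, let $\cL$ be a class of
$[0,1]$-valued functions that contains, for each $f$, a function lying between
$\one\{m_f\le0\}$ and $\one\{m_f\le\delta\}$. Then \cite{KP,MRT}
\begin{equation}\label{eq:standard}
\bP\bigl\{G_n(\delta)>2\fR_n(\cL)+t/\sqrt n\bigr\}\le\exp(-2t^2),\qquad t>0.
\end{equation}
Second, if each $\phi(\cdot,y):\bR^Q\to\bR$ is $K$-Lipschitz in the Euclidean
norm, then \cite{Maurer}
\begin{equation}\label{eq:maurer}
\fR_n\bigl(\{\phi(f_1(x),\dots,f_Q(x),y): f_j\in\F_j\}\bigr)
\le\sqrt2\,K\sum_{j=1}^Q\fR_n(\F_j).
\end{equation}
Let $\Phi_\delta(u)=\min\{1,\max\{0,1-u/\delta\}\}$. The margin is
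$2\sqrt\ell/\Delta$-Lipschitz in $z$. Applying the two facts to
$\Phi_\delta\circ m_f$ gives, with probability at least $1-\exp(-2t^2)$,
\begin{equation}\label{eq:short}
G_n(\delta)\le\frac{4\sqrt{2\ell}}{\rho\delta}\,\oR_n+\frac t{\sqrt n}.
\end{equation}

Our first theorem removes the length from this estimate. Put
$\psi(\eta)=\eta\log(e/\eta)$ for $\eta\le1$ and $\psi(\eta)=1$ for $\eta>1$.

\begin{theorem}\label{thm:upper}
For every code and all $\delta,t>0$,
\[
\bP\left\{G_n(\delta)>C\,\psi\!\left(\frac{\sqrt{\log k}}{\rho\delta}\,\oR_n\right)
+\frac t{\sqrt n}\right\}\le\exp(-2t^2).
\]
\end{theorem}

The proof rests on a packing estimate. A set is \emph{$\theta$-separated} if its
pairwise distances exceed $\theta$. For $T\subset\bR^n$ let
$g(T)=\bE\sup_{\tau\in T}\langle\xi,\tau\rangle$ with $\xi$ standard Gaussian.
For $\tau=(\tau_1,\dots,\tau_\ell)\in(\bR^n)^\ell$ define the seminorm
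\[
\|\tau\|_M^2=\sum_{i=1}^n\max_{y\in\Y}\Bigl(\sum_jM_{yj}\tau_j(i)\Bigr)^2 .
\]

\begin{lemma}\label{lem:packing}
Let $T_1,\dots,T_\ell\subset\bR^n$ be finite. If
$W\subset T_1\times\dots\times T_\ell$ is $\theta$-separated in $\|\cdot\|_M$,
then $\log|W|\le C\theta^{-2}\bigl(\sum_jg(T_j)\bigr)^2\log k$.
\end{lemma}

\begin{proof}
By the majorizing measure theorem \cite{Talagrand}, each $\tau_j\in T_j$ is a
finite sum $\tau_j^0+\sum_{s\ge1}h_{js}$. Here $\tau_j^0$ is fixed, the increment
$h_{js}=h_{js}(\tau_j)$ takes at most $2^{2^s}$ values as $\tau_j$ ranges over
$T_j$, and the numbers $a_{js}=2^{s/2}\|h_{js}\|_2$ satisfy
\[
\sum_sa_{js}\le\gamma_j:=Cg(T_j).
\]
Let $\gamma=\sum_j\gamma_j$. The product set has diameter at most $2\gamma$, so
we may assume $\theta<2\gamma$.

We keep a random selection of the increments. Fix $\lambda>0$ and let $U_{js}$ be
independent and uniform on $[0,1]$. The same variables are used for all $\tau$.
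Put
\[
\pi_{js}=\min\{1,\lambda2^{-s}a_{js}/\gamma\},\quad
I(\tau)=\{(j,s):U_{js}<\pi_{js}\},\quad
\tilde\tau_j=\tau_j^0+\sum_{s:(j,s)\in I(\tau)}\frac{h_{js}}{\pi_{js}} .
\]
Then $\bE\tilde\tau=\tau$. Nemirovski's inequality \cite{DGVW} states that
independent centered vectors $\zeta_p$ in $\bR^k$ satisfy
$\bE\|\sum_p\zeta_p\|_\infty^2\le C_0\log k\sum_p\bE\|\zeta_p\|_\infty^2$, with
an absolute $C_0\ge1$. We apply it for each $i$ and sum:
\[
\bE\|\tilde\tau-\tau\|_M^2\le C_0\log k\sum_{0<\pi_{js}<1}
\frac{\|h_{js}\|_2^2}{\pi_{js}}\le\frac{C_0\gamma^2\log k}{\lambda}.
\]
Moreover $\bE\sum_{(j,s)\in I(\tau)}2^s\le\lambda$. Finally, $I(\tau)$ is
contained in $I=\{(j,s):U_{js}<\lambda2^{-s}\gamma_j/\gamma\}$, which does not
depend on $\tau$ and has $\bE|I|\le\lambda$.

Take $\lambda=24C_0\gamma^2\theta^{-2}\log k\ge1$. By Markov's inequality, each
$\tau$ satisfies
\[
\|\tilde\tau-\tau\|_M\le\theta/2,\qquad
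\sum_{(j,s)\in I(\tau)}2^s\le6\lambda,\qquad |I|\le6\lambda
\]
with probability at least $1/2$. Fix values of the $U_{js}$ for which this holds
for at least half of $W$. These elements have distinct approximants $\tilde\tau$.
An approximant is determined by the subset $I(\tau)\subset I$, for which there
are at most $2^{6\lambda}$ choices, and by the increments indexed by it, for
which there are at most $2^{6\lambda}$ choices. Thus $|W|\le2^{12\lambda+1}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Let $\cL=\{\Phi_\delta\circ m_f\}$. Fix the sample and put
\[
b=n\sum_j\widehat\fR_n(\F_j),\qquad
\hat\eta=\frac{b\sqrt{\log k}}{n\Delta\delta}.
\]
We show that $\widehat\fR_n(\cL)\le C\psi(\hat\eta)$. We may assume
$0<\hat\eta<1$ and, by monotone convergence, that the classes are finite.

The theorem of Bednorz \& Lata{\l}a \cite[theorem 1.1]{BL} states that the set
$\{(f(x_i))_{i\le n}:f\in\F_j\}$ lies in a sum $T_j+T_j'$, where both $g(T_j)$
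and $\sup_{\tau\in T_j'}\|\tau\|_1$ are at most $Cn\widehat\fR_n(\F_j)$. We can
take $T_j$ finite. By \eqref{eq:margin},
\[
|\Phi_\delta(m(z,y))-\Phi_\delta(m(z',y))|\le\frac2{\Delta\delta}\|M(z-z')\|_\infty
\le\frac2{\Delta\delta}\|z-z'\|_1 .
\]
Hence discarding the components in the sets $T_j'$ changes each Rademacher
average by at most $Cb/(n\Delta\delta)\le C\hat\eta$.

For the loss vectors that remain, $\theta$-separation in $L_2(P_n)$ implies
$\theta\Delta\delta\sqrt n/2$-separation in $\|\cdot\|_M$. By lemma
\ref{lem:packing}, their covering numbers satisfy
$\log\mathcal N(\theta)\le Cn\hat\eta^2/\theta^2$. Dudley's bound, in the form
given in \cite{SST}, estimates their Rademacher complexity by
$4\alpha+12n^{-1/2}\int_\alpha^1\sqrt{\log\mathcal N(\theta)}\,d\theta$ for any
$\alpha\in(0,1)$. The choice $\alpha=\hat\eta$ gives $C\psi(\hat\eta)$.

Since $\psi$ is concave and $\bE\hat\eta=\sqrt{\log k}\,\oR_n/(\rho\delta)$,
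Jensen's inequality and \eqref{eq:standard} finish the proof.
\end{proof}

One classical code allows more when the outputs are bounded. In the
\emph{Hadamard code} both labels and columns are elements of $\bF_2^p$, and
$M_{aj}=\chi_a(j)=(-1)^{a\cdot j}$. Thus $k=\ell=2^p$ and $\rho=1/2$.

\begin{theorem}\label{thm:hadamard}
Let $M$ be a Hadamard code, and let all the $\F_j$ equal a class $\F$ of
functions with values in $[-1,1]$. For all $\delta\in(0,1]$ and $t>0$,
\[
\bP\left\{G_n(\delta)>\frac{C\sqrt{\log(2/\delta)}}{\delta^2}\,\fR_n(\F)
+\frac t{\sqrt n}\right\}\le\exp(-2t^2).
\]
\end{theorem}

The reason is that the margin can be estimated from a few outputs.

\begin{lemma}\label{lem:test}
Let $M$ be a Hadamard code and $\theta\in(0,1/2]$. There are
$Q\le C\theta^{-2}\log(1/\theta)$, random columns $j_1,\dots,j_Q$ and a random
function $m'(z,y)$ with the following properties. For each $y$ it is a
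$4/\sqrt Q$-Lipschitz function of $(z_{j_1},\dots,z_{j_Q})$ in the Euclidean
norm, and $\bE|m'(z,y)-m(z,y)|\le C\theta$ for all $z\in[-1,1]^\ell$.
\end{lemma}

\begin{proof}
Regard $z$ as a function on $\bF_2^p$ with Fourier coefficients
$\hat z(a)=\ell^{-1}\sum_jz_j\chi_a(j)$. Put $\mu(w,y)=w(y)-\max_{a\ne y}w(a)$,
which is $2$-Lipschitz in $w$ for the supremum norm. Then
$m(z,y)=2\mu(\hat z,y)$. Let $B=2^b$ be the least power of two with
$B\ge\theta^{-12}$. If $k\le B$, let $L$ be the identity map of $\bF_2^p$.
Otherwise let $L:\bF_2^b\to\bF_2^p$ be a uniformly random linear map. We claim
that
\begin{equation}\label{eq:hash}
\bE\bigl|\mu(\widehat{z\circ L},L^{\top}y)-\mu(\hat z,y)\bigr|\le C\theta .
\end{equation}

Only the case $k>B$ needs proof. Let $H=\{y\}\cup\{a:|\hat z(a)|>\theta^2\}$. By
Parseval's identity $|H|\le2\theta^{-4}<B$. Write $z=z'+z''$ with
$z'=\sum_{a\in H}\hat z(a)\chi_a$. The coefficients of $z''$ are at most
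$\theta^2$ in absolute value, and
$\|z''\|_\infty\le1+\sqrt{|H|}\le3\theta^{-2}$.

The map $L^\top$ is injective on $H$ except with probability
$|H|^2/B\le4\theta^4$. Since $\chi_a\circ L=\chi_{L^\top a}$, the function
$z'\circ L$ then has the coefficient $\hat z(a)$ at $L^\top a$ for each $a\in H$,
and zeros elsewhere. Both $H$ and $L^\top H$ have nonempty complements, so
$\mu(\widehat{z'\circ L},L^\top y)=\mu(\widehat{z'},y)$.

For $z''$ we use the identity
\[
\sum_\beta\widehat{z''\circ L}(\beta)^4
=\bE_{s_1,s_2,s_3}\,z''(Ls_1)\,z''(Ls_2)\,z''(Ls_3)\,z''(Ls_1+Ls_2+Ls_3),
\]
where the $s_i$ are independent and uniform in $\bF_2^b$. They are linearly
independent except with probability $7/B$. When they are, the points $Ls_i$ are
independent and uniform, and the product has mean
$\sum_a\widehat{z''}(a)^4\le\theta^4$ over $L$. So the left side has mean at most
$\theta^4+7\cdot81\theta^{-8}/B\le C\theta^4$, and
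$\bE\|\widehat{z''\circ L}\|_\infty\le C\theta$. The difference in
\eqref{eq:hash} never exceeds $4$, so its mean is at most
$2\theta^2+C\theta+16\theta^4$. This proves \eqref{eq:hash}.

Now draw $Q=\lceil2\theta^{-2}\log(2B)\rceil$ independent uniform points $s_i$
from the domain of $L$. Put $j_i=Ls_i$ and
$w(\beta)=Q^{-1}\sum_iz_{j_i}\chi_\beta(s_i)$. There are at most $B$ values of
$\beta$, so Hoeffding's maximal inequality gives
$\bE\|w-\widehat{z\circ L}\|_\infty\le\sqrt{2\log(2B)/Q}\le\theta$. The function
$m'(z,y)=2\mu(w,L^\top y)$ has the required properties.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:hadamard}]
Apply lemma \ref{lem:test} with $\theta=c\delta$, so that the function
$\bar m=\bE m'$ is within $\delta/4$ of $m$ on $[-1,1]^\ell$. By
\eqref{eq:maurer} and the convexity of the supremum, the class of functions
$\bar m(f(x),y)$ has Rademacher complexity at most $4\sqrt{2Q}\,\fR_n(\F)$. The
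loss $\Phi_{\delta/2}(\bar m-\delta/4)$ lies between $\one\{m\le0\}$ and
$\one\{m\le\delta\}$, and it is $2/\delta$-Lipschitz in $\bar m$. It remains to
apply contraction and \eqref{eq:standard}.
\end{proof}

We turn to the lower bounds. The plan is to find a true label that can be
challenged by many competitors, one at a time, and to let the identity of the
competitor memorize the sample. This identity carries many bits, while each
output needs to know only one of them.

Call $a\ne y$ a \emph{neighbor} of $y$ if
\begin{equation}\label{eq:neighbor}
|D(y,b)\setminus D(y,a)|\ge\Delta/4\qquad\text{for all }b\notin\{y,a\}.
\end{equation}
Equivalently, $d(y,b)+d(b,a)\ge d(y,a)+\rho/2$ for all such $b$, so the relation
is symmetric. For a set $B$ of neighbors of $y$, let $\diam B$ be its diameter in
the metric $d$, and let $\vc(B)$ be the VC dimension of the set family
$\{D(y,a):a\in B\}$.

The dimension $\vc(B)$ need not be large. If the code is the whole cube
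$\{\pm1\}^\ell$, it never exceeds $1$. The next lemma shows that a small
dimension is always compensated by a small diameter.

\begin{lemma}\label{lem:code}
In every code there are a label $y$ and a set $B$ of at least two of its
neighbors such that $\vc(B)\ge c\,(\diam B)^{3/2}\log k$.
\end{lemma}

\begin{proof}
\emph{Short paths.} Given two labels, consider the sequences $y_0,\dots,y_T$ that
join them and have distinct consecutive terms. Choose one that minimizes
$\sum_s\bigl(d(y_{s-1},y_s)-\rho/2\bigr)$. Each summand is at least
$d(y_{s-1},y_s)/2\ge\rho/2$. So a minimizer exists and has no repeated label. The
minimum is at most $1$, whence
\begin{equation}\label{eq:length}
\sum_{s=1}^Td(y_{s-1},y_s)\le2 .
\end{equation}
Consecutive terms are neighbors, since otherwise inserting a label that violates
\eqref{eq:neighbor} would decrease the sum. The neighbor graph is therefore
connected. As $k\ge3$, some label has two neighbors.

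Let $\Lambda$ be the maximum of $\vc(B)/(\diam B)^{3/2}$ over all labels and all
sets $B$ of at least two of their neighbors. Then $\Lambda\ge1$, and we have to
show that $\log k\le C\Lambda$.

\emph{Counting neighbors.} For $r\in(0,1]$ let $h(r)$ be the largest value of
$\log|B|$ over sets $B$ of neighbors of a single label with $\diam B\le r$.
Haussler's theorem \cite{Haussler} states that, in a family of VC dimension $v$,
a subfamily that is $\theta$-separated in the normalized Hamming distance has at
most $e(v+1)(2e/\theta)^v$ members. If $|B|\ge2$, then
$1\le\vc(B)\le\Lambda r^{3/2}$. The balls of radius $r/4$ around a maximal
$r/4$-separated subset cover $B$. Hence
\[
h(r)\le C\Lambda r^{3/2}\log(8/r)+h(r/2)\le C\Lambda r+h(r/2).
\]
Since $h(r)=0$ for $r<\rho$, there is an absolute $C_1$ such that
\begin{equation}\label{eq:degree}
\log|B|\le C_1\Lambda\diam B
\end{equation}
for every nonempty set $B$ of neighbors of a single label.

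\emph{Counting paths.} At each label, rank its neighbors by increasing distance,
breaking ties arbitrarily. Fix $y_0$ and join it to every label by a path as
above. Let $i_s$ be the rank of $y_s$ at $y_{s-1}$. The sequence
$(i_1,\dots,i_T)$ determines the endpoint.

The first $i_s$ neighbors of $y_{s-1}$ form a set of diameter at most
$2d(y_{s-1},y_s)$. By \eqref{eq:length} and \eqref{eq:degree},
$\sum_s\log i_s\le4C_1\Lambda$. Applying \eqref{eq:degree} to the two neighbors
$y_{s-1},y_{s+1}$ of $y_s$ gives
\[
\log2\le C_1\Lambda\bigl(d(y_{s-1},y_s)+d(y_s,y_{s+1})\bigr).
\]
Summing over $s$ yields $(T-1)\log2\le4C_1\Lambda$. Each of the $k$ rank
sequences therefore has weight
\[
\prod_{s=1}^T(2i_s)^{-2}\ge\tfrac14\exp(-16C_1\Lambda).
\]
The total weight of all finite sequences of positive integers is
$\sum_{T\ge0}(\pi^2/24)^T<2$. Thus $k\le8\exp(16C_1\Lambda)$.
\end{proof}

The following lemma turns a shattered configuration into a learning problem. We
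write $[v]=\{1,\dots,v\}$.

\begin{lemma}\label{lem:problem}
Fix a code, a label $y$, a margin $\delta>0$ and an integer $v\ge1$. Suppose that
vectors $z(\sigma,x)\in\bR^\ell$, indexed by $\sigma\subset[v]$ and $x\in[v]$,
have the form
\[
z_j(\sigma,x)=\alpha_j(x)+\beta_j(x)u_j(\sigma),\qquad
u_j(\sigma)\in\{0,1\},\quad|\beta_j(x)|\le4 .
\]
Suppose also that $m(z(\sigma,x),y)>\delta$ for $x\in\sigma$ and
$m(z(\sigma,x),y)\le0$ for $x\notin\sigma$. Put
$p_j=2^{-v}\sum_\sigma u_j(\sigma)$. Then for every sufficiently large multiple
$N$ of $v$ there are a distribution $P$ and finite classes $\F_j$, with values
among the numbers $\alpha_j(x)$ and $\alpha_j(x)+\beta_j(x)$, such that for all
$n\ge N$
\begin{gather}
\bP\Bigl\{G_n(\delta)\ge\tfrac1{32}\sqrt{N/n}\Bigr\}\ge0.99,\label{eq:gap}\\
\fR_n(\F_j)\le Cp_j^{3/4}\sqrt{\frac N{vn}},\qquad
\fR_n\Bigl(\bigcup_j\F_j\Bigr)\le C\sqrt{\frac N{vn}}.\label{eq:cost}
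\end{gather}
For $n=N$, with probability at least $0.99$ some $f$ has
$P_n\{m_f\le\delta\}=0$ and $P\{m_f\le0\}\ge1/4$.
\end{lemma}

\begin{proof}
Let $q=4N/v$. Under $P$ the observation is uniform on the $4N$ points of
$\X=[q]\times[v]$, and the label is $y$. Let $\F_j$ consist of the functions
\[
(i,x)\mapsto\alpha_j(x)+\beta_j(x)w_i,\qquad
w\in\{0,1\}^q,\quad\sum_iw_i\le2p_jq .
\]

\emph{Complexity.} Fix $j$. Let $Z_i$ be the Rademacher sum of $\beta_j$ over the
sample points in the row $\{i\}\times[v]$. Their number $n_i$ is binomial with
mean $n/q\ge1/4$, so $\bE Z_i^4\le C\,\bE n_i^2\le C(n/q)^2$. The fixed function
$\alpha_j$ contributes nothing to $\fR_n(\F_j)$. By H\"older's inequality,
\[
n\,\fR_n(\F_j)\le(2p_jq)^{3/4}\Bigl(\sum_i\bE Z_i^4\Bigr)^{1/4}
\le Cp_j^{3/4}\sqrt{qn}.
\]
For the union, apply the maximal inequality for finite classes to the two
summands separately. This gives the bound
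\[
\max_{j,x}|\alpha_j(x)|\sqrt{2\log(\ell)/n}+4\sqrt{2\log(\ell2^q)/n},
\]
which is at most $C\sqrt{q/n}$ once $q$ is large. This proves \eqref{eq:cost}.

\emph{Gap.} Order the points of $\X$ by decreasing frequency in the sample,
breaking ties uniformly at random. Let $\Sigma$ consist of the first $H$ points,
where $H$ is an independent binomial variable with parameters $4N$ and $1/2$. By
symmetry the order is a uniform permutation, so $\Sigma$ is a uniformly random
subset of $\X$. Its rows $\sigma_1,\dots,\sigma_q$ are independent uniform
subsets of $[v]$. By the law of large numbers the event
\[
E=\Bigl\{N\le H\le3N,\ \ \sum_iu_j(\sigma_i)\le2p_jq\ \text{ for all }j\Bigr\}
\]
has probability at least $0.995$ for large $N$. This probability does not depend
on $n$.

On $E$ the classifier $f(i,x)=z(\sigma_i,x)$ belongs to $\prod_j\F_j$. Its margin
exceeds $\delta$ on $\Sigma$ and is at most $0$ elsewhere. If $n=N$, then
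$\Sigma$ contains the whole sample and $P(\Sigma)\le3/4$, which is the last
assertion of the lemma.

For general $n$ we have $G_n(\delta)\ge P_n(\Sigma)-P(\Sigma)$ on $E$. As a
function of $H$ this difference is concave, vanishes at $0$ and $4N$, and has
maximum
\[
V=\tfrac12\sum_{\omega\in\X}|P_n(\omega)-P(\omega)|.
\]
Hence $G_n(\delta)\ge V/4$ on $E$. The centered count $\zeta$ of one point has
variance $s^2\ge3n/(16N)\ge3/16$, and $\bE\zeta^4\le3s^4+s^2\le9s^4$. Thus
$\bE|\zeta|\ge s^3/(\bE\zeta^4)^{1/2}\ge s/3$ and
$\bE V=2N\,\bE|\zeta|/n\ge\frac14\sqrt{N/n}$. One observation changes $V$ by at
most $1/n$. By McDiarmid's inequality, $V\ge\frac18\sqrt{N/n}$ except with
probability $e^{-N/32}$. This proves \eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $M$ be any code with $k\ge3$ rows. For infinitely many $N$ there are a
distribution $P$ and finite classes $\F_1,\dots,\F_\ell$ such that for all
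$n\ge N$
\[
\bP\Bigl\{G_n(1)\ge\tfrac1{32}\sqrt{N/n}\Bigr\}\ge0.99
\qquad\text{and}\qquad
\oR_n\le C\min\Bigl\{\frac1{\sqrt{\log k}},\,\rho\Bigr\}\sqrt{N/n}.
\]
For $n=N$, with probability at least $0.99$ some $f$ has $P_n\{m_f\le1\}=0$ and
$P\{m_f\le0\}\ge1/4$. The same holds with a single class
$\F_1=\dots=\F_\ell=\F$ if the bound on $\oR_n$ is replaced by
$\fR_n(\F)\le C\rho^{-3/4}\sqrt{N/(n\log k)}$.
\end{theorem}

\begin{proof}
Take $y$ and $B$ from lemma \ref{lem:code}, and put $v=\vc(B)$ and
$r=\diam B\ge\rho$. Renumber the columns so that $[v]$ is shattered. For each
$\sigma\subset[v]$ choose $a_\sigma\in B$ such that $D_\sigma=D(y,a_\sigma)$
satisfies $D_\sigma\cap[v]=\sigma$. Define
\[
z_j(\sigma,x)=M_{yj}\bigl(4\cdot\one\{j\notin D_\sigma\}
+\Delta\cdot\one\{j=x\}\bigr).
\]
All terms of the sums in \eqref{eq:margin} are nonnegative. For a competitor
other than $a_\sigma$ the sum is at least $\Delta$, by \eqref{eq:neighbor}. For
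$a_\sigma$ it equals $\Delta\cdot\one\{x\in\sigma\}$. So the margin is $2$ if
$x\in\sigma$ and $0$ otherwise.

These vectors have the form required by lemma \ref{lem:problem}, with
$\alpha_j(x)=z_j(\emptyset,x)$, $|\beta_j(x)|=4$ and
$u_j(\sigma)=\one\{j\in D(a_\sigma,a_\emptyset)\}$. Since
$d(a_\sigma,a_\emptyset)\le r$, the average of the $p_j$ is at most $r$. By
\eqref{eq:cost}, concavity and the inequality $v\ge cr^{3/2}\log k$,
\[
\oR_n\le Cr^{3/4}\sqrt{\frac N{vn}}\le C\sqrt{\frac N{n\log k}} .
\]
For a single class take $\F=\bigcup_j\F_j$. This can only increase $G_n(1)$, and
the bound on $\fR_n(\F)$ follows from \eqref{eq:cost} and
$v\ge c\rho^{3/2}\log k$.

If $\rho<1/\sqrt{\log k}$, we obtain the stated bound on $\oR_n$ from a simpler
configuration with $v=1$. Choose $y,a$ with $|D(y,a)|=\Delta$. Let $z(\{1\},1)$
be the row $M_y$, and let $z(\emptyset,1)$ be the same row with zeros on
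$D(y,a)$. The margins are $2$ and $0$. We can take $p_j=1/2$ on $D(y,a)$ and
$p_j=0$ elsewhere, so $\oR_n\le C\rho\sqrt{N/n}$.
\end{proof}

Let $\Gamma(M)$ be the best factor for the code $M$. Precisely, it is the infimum
of all $\Gamma$ for which there is $A<\infty$ such that
$\bP\{G_n(1)\le\Gamma\,\oR_n+A/\sqrt n\}\ge1/2$ for all distributions, classes
and sample sizes. The constant $A$ may depend on $M$. Other margins reduce to
$\delta=1$ by rescaling the classes.

\begin{corollary}\label{cor}
Every code satisfies $\Gamma(M)\ge c\max\{\sqrt{\log k},1/\rho\}$. Over all codes
with $k$ rows,
\[
c\sqrt{\log k}\le\inf_M\Gamma(M)\le C\sqrt{\log k}.
\]
\end{corollary}

\begin{proof}
For the lower bound, use theorem \ref{thm:lower} with $n=N\to\infty$, so that the
term $A/\sqrt n$ vanishes. For the upper bound, the Gilbert--Varshamov bound
provides a code with $\rho\ge1/4$ and $\ell\le C\log k$. Apply \eqref{eq:short}
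to it with $t=1$.
\end{proof}

For the one-vs-all code, the term $1/\rho=k/2$ recovers the linear growth found
in \cite{MR}, now for the risk. For any code with $\rho$ bounded below, theorem
\ref{thm:lower} produces a gap of at least $c\eta$, where $\eta$ is the argument
of $\psi$ in theorem \ref{thm:upper}. So for each such code that theorem is sharp
up to the factor $\log(e/\eta)$, even with a single class.

If the first construction in theorem \ref{thm:lower} is rescaled into $[-1,1]$,
its margin becomes of order $1/\Delta$. Theorem \ref{thm:hadamard} shows that a
margin tending to zero is unavoidable in a statement about all codes. For some
codes, however, a constant margin is enough.

\begin{theorem}\label{thm:deleted}
One can delete $v2^{v-1}$ rows from the Hadamard code with $k=4^v$ rows so that
the remaining code has the following property. For infinitely many $N$ there are
a distribution $P$ and a single class $\F$ with values in $[-1,1]$ such that for
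all $n\ge N$
\[
\bP\Bigl\{G_n(1/2)\ge\tfrac1{32}\sqrt{N/n}\Bigr\}\ge0.99
\qquad\text{and}\qquad
\fR_n(\F)\le C\sqrt{\frac N{n\log k}} .
\]
\end{theorem}

\begin{proof}
Write the labels as pairs in $\bF_2^v\times\bF_2^v$, and identify subsets of
$[v]$ with vectors. Delete the labels $(\sigma,\{x\})$ with $x\in\sigma$. This
does not change $\Delta$. Take $y=0$ and
\[
z(\sigma,x)=\tfrac13+\tfrac23\chi_{(\sigma,0)}\chi_{(0,\{x\})}
\in\{1,-\tfrac13\}^\ell .
\]
The label $0$ has score $2/3$, the label $(\sigma,\{x\})$ has score $4/3$ if it
is present, and all other scores vanish. The margin is therefore $2/3$ if
$x\in\sigma$ and $-2/3$ otherwise. Apply lemma \ref{lem:problem} with
$u_j(\sigma)=(1-\chi_{(\sigma,0)}(j))/2$ and $|\beta_j(x)|=4/3$, and take
$\F=\bigcup_j\F_j$.
\end{proof}

\section{Related works and discussion}

Table 1 lists the factors that multiply $\oR_n/\delta$ in the bounds considered
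here.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l}
Factor & Code & Paper\\
\hline\hline
$O(k^2)$ & one-vs-all & \cite{KP}\\
$O(k)$ & one-vs-all & \cite{KMS,MR}\\
$O(\sqrt\ell/\rho)$ & every code & from \cite{Maurer}\\
$O(\sqrt{\log k}\,\log(e/\eta)/\rho)$ & every code & theorem \ref{thm:upper}\\
$O(\sqrt{\log(2/\delta)}/\delta)$ & Hadamard, outputs in $[-1,1]$
  & theorem \ref{thm:hadamard}\\
\hline
$\Omega(k)$, complexity of the margin class & one-vs-all & \cite{MR}\\
$\Omega(\sqrt{\log k}+1/\rho)$, risk & every code & theorem \ref{thm:lower}
\end{tabular}
\caption{Upper and lower bounds. Here
$\eta=\sqrt{\log k}\,\oR_n/(\rho\delta)\le1$.}
\end{table}

\paragraph{Rademacher complexity bounds.} The closest work is \cite{MR}. Its
lower bound places the $k$ function classes on disjoint parts of the domain and
concentrates the labels on one class. From it we take the single true label and
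the comparison with $\sum_j\fR_n(\F_j)$. Its linear growth corresponds to our
term $1/\rho$, which stays bounded for good codes. The term $\sqrt{\log k}$
requires many outputs to vary together at the same point.

Better dependence on $k$ is also known under other hypotheses. Zhang \cite{Zhang}
and Lei et al.\ \cite{Lei} couple linear scoring functions through a joint norm
constraint. Foster \& Rakhlin \cite{FR} obtain $\sqrt k$, up to logarithms of the
sample size, in terms of the Rademacher complexity on a worst-case sample. In our
setting the outputs are unconstrained by one another, and the complexity is taken
under the data distribution.

\paragraph{Output codes.} The method is due to Dietterich \& Bakiri \cite{DB}.
Allwein et al.\ \cite{ASS} introduced loss-based decoding, which minimizes
$\sum_jL(M_{yj}z_j)$ for a loss $L$. For a binary code this is our decoder
applied to the outputs $L(-z_j)-L(z_j)$. Their margin bound concerns boosting and
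involves the VC dimension of a base class that serves all columns jointly.

Daniely et al.\ \cite{DSS} treat codes without margins. For halfspaces in
dimension $d$ they place the Natarajan and graph dimensions between $d\Delta/2$
and $O(d\ell\log(d\ell))$. In their lower bound the label changes when one output
flips, so the margins are $O(1/\Delta)$. Theorem \ref{thm:upper} shows that the
dependence on the length disappears at a fixed margin. The idea of storing
information in the identity of a wrong label appears in the separation of the
graph and Natarajan dimensions in \cite{DSBS}. Lemma \ref{lem:code} finds a
structure of this kind, with a margin, inside an arbitrary code. Our neighbors
are a quantitative version of the Voronoi neighbors and minimal vectors of coding
theory \cite{Agrell,AB}.

\paragraph{Covering numbers and local tests.} Lemma \ref{lem:packing} applies
Maurey's sampling method \cite{Pisier} to the increments of a generic chaining.
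Lemma \ref{lem:test} is a tolerant test in the tradition of Blum et al.\
\cite{BLR}. Hashing Fourier coefficients by a random linear map is a standard
device there, see \cite{GOSSW}. We use the test to build a surrogate margin of
small Rademacher complexity. Theorems \ref{thm:hadamard} and \ref{thm:deleted}
together show that two codes with the same length, the same pairwise distances
and almost the same size can have factors whose ratio is unbounded.

\section{Conclusion}

Binary output codes reduce the factor in the multi-class margin bound from $k$ to
order $\sqrt{\log k}$, and no choice of code or proof reduces it further. Like
the bounds of \cite{KP,MR}, this statement concerns guarantees that hold
uniformly over the classifiers. It does not exclude better guarantees for a
particular learning algorithm.

Three questions remain open. We do not know whether the factor $\log(e/\eta)$ in
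theorem \ref{thm:upper} is needed for long codes. We also do not know whether the
loss $\rho^{3/4}$ for a single class in theorem \ref{thm:lower} can be removed
when $\rho\to0$. Finally, our lower bound uses binary entries, and real code
matrices might allow a smaller factor.

\begin{thebibliography}{99}\small
\bibitem{Agrell} E.~Agrell. Voronoi regions for binary linear block codes.
\emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{ASS} E.~Allwein, R.~Schapire, Y.~Singer. Reducing multiclass to binary:
a unifying approach for margin classifiers. \emph{JMLR} 1, 2000.
\bibitem{AB} A.~Ashikhmin, A.~Barg. Minimal vectors in linear codes.
\emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{BL} W.~Bednorz, R.~Lata{\l}a. On the boundedness of Bernoulli processes.
\emph{Ann. of Math.} 180, 2014.
\bibitem{BLR} M.~Blum, M.~Luby, R.~Rubinfeld. Self-testing/correcting with
applications to numerical problems. \emph{J. Comput. System Sci.} 47, 1993.
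\bibitem{DSBS} A.~Daniely, S.~Sabato, S.~Ben-David, S.~Shalev-Shwartz. Multiclass
learnability and the ERM principle. \emph{COLT}, 2011.
\bibitem{DSS} A.~Daniely, S.~Sabato, S.~Shalev-Shwartz. Multiclass learning
approaches: a theoretical comparison with implications. \emph{NIPS}, 2012.
\bibitem{DB} T.~Dietterich, G.~Bakiri. Solving multiclass learning problems via
error-correcting output codes. \emph{JAIR} 2, 1995.
\bibitem{DGVW} L.~D\"umbgen, S.~van de Geer, M.~Veraar, J.~Wellner. Nemirovski's
inequalities revisited. \emph{Amer. Math. Monthly} 117, 2010.
\bibitem{FR} D.~Foster, A.~Rakhlin. $\ell_\infty$ vector contraction for
Rademacher complexity. arXiv:1911.06468, 2019.
\bibitem{GOSSW} P.~Gopalan, R.~O'Donnell, R.~Servedio, A.~Shpilka, K.~Wimmer.
Testing Fourier dimensionality and sparsity. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean
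$n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{KP} V.~Koltchinskii, D.~Panchenko. Empirical margin distributions and
bounding the generalization error of combined classifiers.
\emph{Ann. Statist.} 30, 2002.
\bibitem{KMS} V.~Kuznetsov, M.~Mohri, U.~Syed. Multi-class deep boosting.
\emph{NIPS}, 2014.
\bibitem{Lei} Y.~Lei, \"U.~Dogan, A.~Binder, M.~Kloft. Multi-class SVMs: from
tighter data-dependent generalization bounds to novel algorithms.
\emph{NIPS}, 2015.
\bibitem{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher
complexities. \emph{ALT}, 2016.
\bibitem{MR} Yu.~Maximov, D.~Reshetova. Tight risk bounds for multi-class margin
classifiers. arXiv:1507.03040, 2015.
\bibitem{MRT} M.~Mohri, A.~Rostamizadeh, A.~Talwalkar.
\emph{Foundations of Machine Learning}. MIT Press, 2012.
\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de
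B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{SST} N.~Srebro, K.~Sridharan, A.~Tewari. Smoothness, low noise and fast
rates. \emph{NIPS}, 2010.
\bibitem{Talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic
Processes}. Springer, 2014.
\bibitem{Zhang} T.~Zhang. Statistical analysis of some multi-category large
margin classification methods. \emph{JMLR} 5, 2004.
\end{thebibliography}

\end{document}
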